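# Optimal Phase Transitions for PLS with Missing Data in Both Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Least Squares (PLS) estimates the directions shared by two views of the same samples. When entries of both views are missing completely at random, the known phase transitions describe one estimator, zero-filled PLS-SVD. We determine the limits for all estimators in the proportional spiked model with a random whitened design. For every pair of missing rates, we obtain the exact recovery threshold and, at every signal strength, the largest attainable overlap with each planted direction. A spectral estimator using a bounded number of singular value decompositions comes arbitrarily close to both overlaps, also on deterministic incoherent designs. The design may be recorded with noise. The main step shows that, given the masked design, the planted direction and its scores are asymptotically Gaussian with a computable covariance.

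## 1. Introduction

Paired measurements $(X,Y)$ are often summarized by a few directions along which the two views covary. PLS-SVD estimates them by the leading singular vectors of $X^\top Y$. With incomplete data, the simplest practice is to fill the gaps with zeros.

Anonymous (2026) studied this practice for a whitened design and a rank-one response, with aspect ratios $\alpha_x,\alpha_y$ and retention probabilities $\rho_x,\rho_y$. Their Theorem 3.2, derived by the replica method, places the transition at
$$\theta_{\rm crit}=(\alpha_x\alpha_y)^{-1/4}(\rho_x\rho_y)^{-1/2},$$
and they argue that imputation cannot improve recovery. A later version (Gjølbye et al., 2026) corrects this formula for $\rho_x<1$ and proves a transition for zero-filled PLS-SVD under a spectral condition. Neither version settles the statistical question: *how well can any method recover the shared directions from the masked data?*

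We answer it exactly. The masked design acts as a complete design observed in Gaussian noise of an explicit variance $t_*$. Our main result (Theorem 3.4) shows that recovery is possible if and only if the signal strength exceeds
$$\theta_{\rm opt}=(\alpha_y\Gamma)^{-1/4}\rho_y^{-1/2},$$
where $\Gamma$ is a one-dimensional integral determined by $t_*$ and $\alpha_x$.

Our contributions are:

- **Exact threshold and recovery curves:** we find the optimal overlaps in both views, at all missing rates and signal strengths, with a converse over all estimators.
- **Efficient attainment:** a spectral estimator reaches both curves, so there is no computational gap.
- **A Gaussian reduction:** we identify the conditional law of the planted direction and its scores given the masked design.
- **Strict improvement:** $\theta_{\rm opt}<\theta_{\rm crit}$ whenever design entries are missing, and the optimal high-signal overlap exceeds that of zero-filling.

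## 2. Related Work

**Two-view spectral methods.** Léger & Chatelain (2025) and Mergny & Zdeborová (2025) analyze PLS-SVD with complete data. Du et al. (2026) obtain optimal thresholds in fully observed Gaussian two-view models. The closest work is Gjølbye et al. (2026), whose treatment of the response mask we reuse. They verify their spectral condition for nested Hadamard designs and prove a high-signal ceiling for zero-filling. Our final spectral step is related to estimators for spikes with Gaussian structure of known covariance (Aubin et al., 2019; Zhang & Mondelli, 2024). Here that structure has to be proved.

**Missing data and matrices of extensive rank.** Ipsen & Hansen (2019) interpret missingness in PCA as a loss of signal-to-noise ratio. We use the rotationally invariant denoiser of Bun et al. (2016) and Troiani et al. (2022) inside a divergence-free iteration (Ma & Ping, 2017). Xue et al. (2019) proposed such iterations for matrix recovery and noted that their state-evolution assumptions fail for entrywise sampling. Xu et al. (2025) prove Bayes-optimal limits for matrix sensing under a central limit assumption that excludes single entries.

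**Proof methodology.** We borrow diagram expansions and graph reductions from the message-passing literature (Bayati et al., 2015; Jones & Pesenti, 2024; Wang et al., 2024). We also use the area argument of coding theory (Méasson et al., 2008) and the compressible–incompressible decomposition of Rudelson & Vershynin (2008).

## 3. Optimal Recovery in PLS with Missing Data

### 3.1. Problem Setup

Let $X_\star\in\mathbb R^{N\times D_x}$, and let $u_0,v_0$ be uniform unit vectors in $\mathbb R^{D_x},\mathbb R^{D_y}$. The complete data satisfy
$$X_\star^\top X_\star=NI,\qquad b=X_\star u_0,\qquad Y_\star=\theta\,bv_0^\top+Z .$$
We observe the masks $S_x,S_y$ and
$$X=S_x\odot(X_\star+\sqrt\delta\,Z_x),\qquad Y=S_y\odot Y_\star .$$
The entries of $Z,Z_x$ are standard Gaussian. The mask entries are Bernoulli with means $\rho_x=1-m_x\in(0,1)$ and $\rho_y\in(0,1]$. All sources of randomness are independent. The recording noise $\delta\ge0$ is fixed, and $\delta=0$ gives the original observation model.

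We let $N/D_x\to\alpha_x>1$ and $N/D_y\to\alpha_y>0$. For unit estimates, set $R_x^2=(\hat u^\top u_0)^2$ and $R_y^2=(\hat v^\top v_0)^2$. Write
$$D=D_x,\qquad c=1/\alpha_x,\qquad \lambda=\rho_y\theta^2,\qquad V=X_\star/\sqrt N .$$
The design is **Haar** if $V$ is uniform among matrices with orthonormal columns. A deterministic design is **incoherent** if
$$\|V\|_{\max}+\|VV^\top-(D/N)I\|_{\max}\le N^{-1/2+o(1)}. \tag{1}$$
Haar designs satisfy (1) outside an event of superpolynomially small probability.

For an $N\times D$ matrix $A$, let $f(A)$ be obtained by applying $f$ to its singular values, and let $f[A]=f(\sqrt{AA^\top})$. Throughout, $W$ is an independent $N\times D$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries. Random quantities converge in probability.

### 3.2. Reduction to a Gaussian Model

**Scalar functions.** For $t>0$ and $s\ge0$, let $w=w_t(s)>1$ be the unique solution of
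$$\frac{s^2}{(w-1)^2}+\frac{tc}{w}+\frac{t(1-c)}{w-1}=1 .$$
Define
$$\eta_t(s)=\frac{s}{w-1},\qquad p_t(s)=\eta_t(s)^2+\frac{tc}{w},\qquad
\mu_t(ds)=\frac{\sqrt{[\,4tc/w-(w-2-t)^2]_+}}{\pi ct\,\eta_t(s)}\,ds. \tag{2}$$
Since $w$ increases with $s$, both $\eta_t$ and $p_t$ are increasing. They are Lipschitz and bounded by $1$. At $t=0$, set $\eta_0=p_0=\min(s,1)$ and let $\mu_0$ be the point mass at $1$. Put
$$\langle f\rangle_t=c\int f\,d\mu_t+(1-c)f(0),\qquad d(t)=\frac1t\Big(1-\int\eta_t^2\,d\mu_t\Big).$$
We drop the subscript $t$ when it is clear.

Call $A$ **$t$-typical** if, for bounded Lipschitz $f$,
$$\tfrac1N\operatorname{tr}f[A]\to\langle f\rangle,\qquad
\tfrac1N\operatorname{tr}V^\top f(A)\to\langle f\eta\rangle,\qquad
\tfrac1N\operatorname{tr}V^\top f[A]V\to\langle fp\rangle, \tag{3}$$
with $f(0)=0$ in the middle relation. To **clip** $A$ is to truncate its singular values at the right endpoint of $\operatorname{supp}\mu_t$. Clipping preserves (3).

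**Lemma 3.1** (Gaussian Denoising). *The matrix $A_t=V+\sqrt t\,W$ is $t$-typical. For Haar designs, $D^{-1}\mathbb E\|\mathbb E[V\mid A_t]-\eta_t(A_t)\|_F^2\to0$. The function $d$ is continuous and strictly decreasing, from $1-c/2$ to $0$.*

Consequently the equation
$$(1-\delta/t)\,(1-d(t))=m_x \tag{4}$$
has a unique solution $t_*>\delta$, unless $\delta=0$ and $m_x\le c/2$. In that case set $t_*=0$.

**The effective design.** Start from $F^0=0$ and $\sigma_0=1$, and iterate
$$\begin{aligned}
A^\ell&=F^{\ell-1}+\rho_x^{-1}\big(X/\sqrt N-S_x\odot F^{\ell-1}\big),& t_\ell&=(m_x\sigma_{\ell-1}+\delta)/\rho_x,\\
F^\ell&=\frac{\eta_{t_\ell}(A^\ell)-d(t_\ell)A^\ell}{1-d(t_\ell)},& \sigma_\ell&=\frac{t_\ell\,d(t_\ell)}{1-d(t_\ell)} .
\end{aligned}\tag{5}$$
The first iterate is the rescaled zero-filled design.

**Lemma 3.2** (Effective Noise). *For Haar or incoherent designs, $A^\ell$ is $t_\ell$-typical for each fixed $\ell$, and $t_\ell\downarrow t_*$.*

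For a $t$-typical $A$, define
$$\gamma_A=\mathcal N(0,\Sigma),\qquad
\Sigma=\begin{pmatrix}I_D&\sqrt{\alpha_x}\,\eta(A)^\top\\ \sqrt{\alpha_x}\,\eta(A)&\alpha_x\,p[A]\end{pmatrix}.$$
Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

**Lemma 3.3** (Gaussian Form under Masking). *Let the design be Haar and $t_*>0$. If $A$ is a clipped $t_*$-typical function of $(X,S_x)$, then*
$$\mathbb E\,\mathcal W_2^2\Big(\operatorname{Law}\big((\sqrt D\,u_0,b)\mid X,S_x\big),\ \gamma_A\Big)=o(N).$$

Such an $A$ exists: clip $A^{\ell_N}$, with $\ell_N\to\infty$ slowly enough. Appendix A proves the three lemmas.

### 3.3. Main Result: Optimal Phase Transition under Dual Masking

Put $a(s)=\lambda\alpha_xp(s)$. The **$L$-step estimator** clips $A^L$ to obtain $A$ and, with all functions taken at $t_L$, returns
$$\hat v=\text{top eigenvector of }\ Y^\top\tfrac{a}{1+a}[A]\,Y,\qquad
\hat u\propto\Big(\tfrac{\eta}{1+a}(A)\Big)^{\!\top}Y\hat v . \tag{6}$$

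**Theorem 3.4** (Optimal Threshold and Overlaps). *Take all functions at $t=t_*$, and define*
$$\Gamma=\alpha_x^2\langle p^2\rangle,\qquad \theta_{\rm opt}=\frac1{(\alpha_y\Gamma)^{1/4}\sqrt{\rho_y}} .$$
*If $\theta\le\theta_{\rm opt}$, let $q=0$. Otherwise let $q\in(0,1)$ be the unique solution of*
$$\frac1{1-q}=\alpha_y\Big\langle\frac{a^2}{1+qa}\Big\rangle. \tag{7}$$
*Set*
$$r_x^2=\alpha_x^2\lambda q\,\Big\langle\frac{\eta^2}{1+qa}\Big\rangle,\qquad r_y^2=q. \tag{8}$$

*(a) Let the design be Haar or incoherent, and let $\theta>\theta_{\rm opt}$. For every $\varepsilon>0$ there is an $L$, independent of $N$, such that the $L$-step estimator satisfies $|R_x^2-r_x^2|+|R_y^2-r_y^2|\le\varepsilon$ with probability tending to one.*

*(b) Let the design be Haar. For every $\theta\ge0$, every estimator based on $(X,Y,S_x,S_y)$ satisfies*
$$\limsup\mathbb ER_x^2\le r_x^2,\qquad \limsup\mathbb ER_y^2\le r_y^2 .$$

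Since Haar designs satisfy (1), the curves (8) are also minimax optimal over incoherent designs. When $t_*=0$, we have $\Gamma=\alpha_x$, and (8) reduces to the classical overlaps of Benaych-Georges & Nadakuditi (2012) at strength $\theta\sqrt{\rho_y}$.

### 3.4. Spectral and Information Analysis

We compute the two overlaps of (6), analyze the posterior in the Gaussian model, and transfer the resulting bound to the masked model.

Fix $t\ge0$ with $\alpha_y\langle a^2\rangle>1$, and let $q$ solve (7) at this $t$. Let $A$ be clipped and $t$-typical, with $A=V$ if $t=0$. Since $u_0$ is independent of $(V,A)$, concentration of quadratic forms and (3) give
$$u_0^\top f(\sqrt{A^\top A})u_0\to\!\int\! f\,d\mu,\qquad
\frac{b^\top f(A)u_0}{\sqrt N}\to\alpha_x\langle f\eta\rangle,\qquad
\frac{b^\top f[A]b}{N}\to\alpha_x\langle fp\rangle. \tag{9}$$
The same limits hold if $(\sqrt Du_0,b)\sim\gamma_A$. The next two steps therefore apply to that model too.

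**The Outlier and the Response Overlap.** With $Q=S_y\odot Z/\sqrt{\rho_y}$,
$$\bar Y:=Y/\sqrt{\rho_y}=\sqrt\lambda\,bv_0^\top+Q+\theta\rho_y^{-1/2}\operatorname{diag}(b)(S_y-\rho_y\mathbf 1\mathbf 1^\top)\operatorname{diag}(v_0).$$
The last term has norm $O_P(\log N)=o_P(\sqrt N)$. The spectral gap found below allows us to discard it. Put
$$\tau=\frac a{1+a},\qquad T=\tau[A],\qquad E=\frac{T^{1/2}Q}{\sqrt{D_y}},\qquad x=\sqrt{\lambda/D_y}\;T^{1/2}b .$$
We study $M=(xv_0^\top+E)^\top(xv_0^\top+E)$.

We use the following sample covariance results (Silverstein & Choi, 1995; Bai & Silverstein, 1998; Rubio & Mestre, 2011). They apply because $Q$ has i.i.d. standardized subgaussian entries and $\|T\|$ converges to the top of its limiting spectrum. Let
$$z(g)=\frac1g+\alpha_y\Big\langle\frac{\tau}{1-g\tau}\Big\rangle .$$
If $0<g<1$ and $z'(g)<0$, then $\|E\|^2$ has a limit smaller than $z=z(g)$. Moreover, locally uniformly in $z$ and for bounded vectors $y,y'$ independent of $Q$,
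$$\tfrac1{D_y}\operatorname{tr}(z-E^\top E)^{-1}\to g,\qquad
y^\top\big[z(z-EE^\top)^{-1}-(I-gT)^{-1}\big]y'\to0. \tag{10}$$

Since $v_0$ is uniform and independent, the Woodbury identity gives
$$v_0^\top(z-M)^{-1}v_0\to\frac1{\Delta(g)},\qquad
\Delta(g)=\frac1g-\alpha_y\Big\langle\frac{a\tau}{1-g\tau}\Big\rangle .$$
At $g=1-q$ we have $1-g\tau=(1+qa)/(1+a)$, so (7) says $\Delta(g)=0$. With $\beta_j=\alpha_y\langle a^j/(1+qa)^2\rangle$, it also reads $\beta_2+q\beta_3=1/g$. Hence
$$z'(g)=-g^{-2}+\beta_2=-q(g^{-2}+\beta_3)=q\,\Delta'(g)<0. \tag{11}$$
Interlacing gives $\lambda_2(M)\le\|E\|^2$. Integrating around $z(1-q)$ now shows that $M$ has a separated top eigenvalue converging to that point, and that
$$R_y^2\to z'(g)/\Delta'(g)=q .$$

**The Design Overlap.** Put $\phi=\eta/(1+a)$, $\tilde u=\phi(A)^\top\bar Y\hat v$ and $\Theta=\langle\eta^2/(1+qa)\rangle$. At $z=\lambda_1(M)$, the top left singular vector $\hat y$ of $xv_0^\top+E$ satisfies
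$$(z-EE^\top)\hat y=\sqrt z\,(v_0^\top\hat v)\,x+(x^\top\hat y)Ev_0 .$$
Solve for $\hat y$ and test against $T^{-1/2}\phi(A)u_0$. This vector is bounded because $\eta^2\le p$. Equations (9) and (10) give
$$u_0^\top\tilde u/\sqrt N=(v_0^\top\hat v)\sqrt\lambda\,\alpha_x\Theta+o_P(1).$$

To compute $\|\tilde u\|$, replace $\tau$ by $\tau+h\phi^2$. The top eigenvalue is convex in $h$, with derivative $\|\tilde u\|^2/D_y$ at zero. The noise norm changes by $O(h)$, so (10) persists near the outlier by analytic continuation from nonreal $z$. For small $h$, the limiting eigenvalue is thus still $z(g)$ at the root of $\Delta$. By (11), its derivative at zero is
$$\partial_hz-q\,\partial_h\Delta=\alpha_y\Big\langle\frac{(1+qa)\phi^2}{(1-g\tau)^2}\Big\rangle=\alpha_y\Theta .$$
Convexity gives $\|\tilde u\|^2/N\to\Theta$, and so $R_x^2\to\alpha_x^2\lambda q\Theta$.

These limits are continuous in $t\ge0$. Lemma 3.2 therefore proves part (a).

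**The Gaussian Posterior.** Let $\theta>\theta_{\rm opt}$ and take $A$ from Lemma 3.3. If $t_*=0$, reveal $V$ and take $A=V$. The conclusion of that lemma then holds conditionally on $V$, by normalizing a Gaussian vector.

In the *Gaussian model*, $(\sqrt Du,b)\sim\gamma_A$, the vector $v$ is uniform, and $\bar Y=\sqrt\lambda\,bv^\top+Z$ is fully observed. Integrating out $b$ shows that the posterior density of $v$ is proportional to $\exp(D_y\,v^\top Mv/2)$. Given also $v$, the vector $u$ is Gaussian with covariance at most $I/D$ and mean $Cv$, where
$$C=\sqrt{\lambda\alpha_x/D}\;\phi(A)^\top\bar Y,\qquad \|C\hat v\|^2\to r_x^2/q .$$
The norm of $C$ is bounded with high probability.

Write $v=v_1\hat v+v_\perp$. Relative to $\mathcal N(0,(\lambda_1(M)-M)^{-1}/D_y)$ on $\hat v^\perp$, the posterior density of $v_\perp$ is proportional to $\mathbf 1\{\|v_\perp\|<1\}/|v_1|$. Under this Gaussian, $\|v_\perp\|^2\to1-q$, so the normalizing constant is at least $1-o_P(1)$. On $\{v_1^2\ge q/2\}$, the law of $(v_\perp,\,u-v_1C\hat v)$ is therefore at most a constant times a centered Gaussian law with covariance $O(1/N)$.

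Fix a small $\varepsilon>0$. For two independent posterior samples $(u,v)$ and $(u',v')$, let $\mathcal E$ be the event that both satisfy $|v_1^2-q|\le\varepsilon$, while
$$(u^\top u')^2>r_x^4+C_0\varepsilon\quad\text{or}\quad(v^\top v')^2>r_y^4+C_0\varepsilon .$$
For a suitable constant $C_0$, Gaussian tail bounds show that, with high probability over the data, $\mathcal E$ has posterior probability at most $e^{-c_\varepsilon N}$.

Now add the observation $\sqrt{hN}\,uu^\top+Z'$, with $Z'$ standard Gaussian. It carries information at most $hN(1/2+o(1))$, and this information equals the expected divergence of the new posterior from the old one. We use
$$P(\mathcal E)\log\frac1{P'(\mathcal E)}\le\mathrm{KL}(P\|P')+\log2. \tag{12}$$
It shows that two samples from the new posterior fall in $\mathcal E$ with probability at most $h/c_\varepsilon+o(1)$. Each sample has the same joint law with the data as the truth, so $v_1^2\to q$ for both. Thus
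$$\limsup_{h\downarrow0}\limsup_N\ \mathbb E_h(u^\top u')^2\le r_x^4. \tag{13}$$

**Transfer to the Masked Model.** Let $I(h)$ be the information that the response and the added observation carry about $(u_0,b,v_0)$, conditionally on the design data and the masks. Let $I_G(h)$ be the same quantity in the Gaussian model. We claim that $I(h)-I_G(h)=o(N)$.

First regard $(S_y)_{ij}$ as the signal-to-noise ratio of entry $(i,j)$. The second derivative of the information in this ratio is $-\frac12\mathbb E\operatorname{Var}(\theta b_iv_{0j}\mid\text{data})^2=O(N^{-2})$ (Guo et al., 2011). Replacing the mask entries one by one by their mean therefore changes $I(h)$ by $O(1)$ in total.

Both models are now Gaussian channels, with inputs $\xi_0,\xi_1$ of squared norm $O(N)$ in expectation. Lemma 3.3 couples them so that $\mathbb E\|\xi_1-\xi_0\|^2=o(N)$. Along $\xi_s=(1-s)\xi_0+s\xi_1$, the derivative of the information is
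$$\mathbb E\,(\xi_1-\xi_0)^\top\big(\xi_s-\mathbb E[\xi_s\mid\text{data}]\big)=o(N).$$
This proves the claim.

By the I-MMSE identity, $I$ and $I_G$ are concave, and $I_G'(h)=\frac N2\mathbb E_h[\|u\|^4-(u^\top u')^2]$. Hence $I'(0)\ge I_G'(h)-o(N)$ for each $h>0$. Every estimator satisfies
$$(\mathbb ER_x^2)^2\le\mathbb E\big\|\mathbb E[u_0u_0^\top\mid\text{data}]\big\|_F^2=1-2I'(0)/N ,$$
so (13) gives $\limsup\mathbb ER_x^2\le r_x^2$. Using $vv^\top$ in the added observation gives the bound on $R_y^2$.

Finally, adding noise to $Y$ and rescaling lowers $\theta$. For $\theta\le\theta_{\rm opt}$ we may therefore apply the bounds at any $\theta'>\theta_{\rm opt}$. They tend to zero as $\theta'\downarrow\theta_{\rm opt}$. This proves part (b). $\square$

## 4. Comparison with Zero-Filling

**Corollary 4.1** (Strict Improvement). *Let $\delta=0$. Then*
$$\Gamma\ge\alpha_x\rho_x^2+\frac{\alpha_x(1-\rho_x^2)^2}{\alpha_x-\rho_x^2},$$
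*so $\theta_{\rm opt}<\theta_{\rm crit}$. Moreover,*
$$\lim_{\theta\to\infty}r_x^2=\int\frac{\eta^2}{p}\,d\mu_{t_*}>\frac{\alpha_x\rho_x}{\alpha_x\rho_x+m_x}.$$

*Proof.* Computing moments of $V+\sqrt tW$ gives $\alpha_x\langle p\rangle=1$ and
$$\int s\eta\,d\mu=1,\quad \int s^2d\mu=1+t,\quad \int s^2p\,d\mu=1+ct,\quad \int s^4d\mu=(1+t)^2+c(2t+t^2).$$
Under $\langle\cdot\rangle$, the variable $s^2$ thus has variance $c[(1+t)^2-c]$ and covariance $1-c$ with $\alpha_xp$. Cauchy–Schwarz yields
$$\Gamma\ge1+\frac{(1-c)^2}{c[(1+t_*)^2-c]},\qquad \int\frac{\eta^2}p\,d\mu\ge\frac1{1+ct_*}.$$
Now use $t_*<t_1=m_x/\rho_x$, shown in Appendix A.2. $\square$

The last fraction in the corollary is the zero-filling ceiling of Gjølbye et al. (2026). In their example with $\alpha_x=\alpha_y=2$, $\rho_x=0.3$ and $\rho_y=0.6$, the original formula gives $\theta_{\rm crit}\approx1.67$ and their corrected threshold is $1.39$. The corollary gives $\theta_{\rm opt}\le1.08$.

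## 5. Conclusion

We have determined the optimal threshold and both optimal overlaps under dual masking, and attained them in polynomial time. The response mask rescales the signal, while the design mask acts through the effective noise $t_*$. The converse concerns Haar designs and uniform directions, and the estimator uses the model parameters. Square designs and non-MCAR masks are not covered. We report no simulations.

## Impact Statement

This work is theoretical. Its guarantees rely on whitening before masking and on missingness that is independent of the data. Both assumptions should be checked in applications.

## A. Technical Details

Section A.1 proves Lemma 3.1, Sections A.2 and A.3 prove Lemma 3.2, and Sections A.4 to A.7 prove Lemma 3.3.

### A.1. Gaussian Denoising

**Typicality.** We use the standard deterministic equivalent for a matrix plus Gaussian noise (Shlyakhtenko, 1996; Hachem et al., 2007). For nonreal $z$, in normalized traces against bounded matrices independent of $W$,
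$$\begin{pmatrix}z&-A_t\\-A_t^\top&z\end{pmatrix}^{-1}\approx\mathcal G=\begin{pmatrix}\omega_1&-V\\-V^\top&\omega_2\end{pmatrix}^{-1},\qquad
\omega_1=z-\tfrac tN\operatorname{tr}\mathcal G_{22},\quad\omega_2=z-\tfrac tN\operatorname{tr}\mathcal G_{11}.$$
Put $x=z^2$ and $g=tc/(\omega_1\omega_2-1)$. Elimination gives
$$x=(1+g)(1+t+g+tc/g). \tag{14}$$
Divided by $D$, the traces of $(x-A_t^\top A_t)^{-1}$, $V^\top A_t(x-A_t^\top A_t)^{-1}$ and $V^\top(x-A_tA_t^\top)^{-1}V$ tend to
$$G(x)=\frac{g}{tc(1+g)},\qquad\frac g{tc},\qquad\frac{(1+g)(tc+g)}{tc\,x}. \tag{15}$$

At $x=s^2$, the number $-w(s)$ is a simple root of the cubic (14). The branch $g$ extends continuously to the real axis and vanishes at infinity, so it never equals this root. The other two roots have sum $w-2-t$ and product $tc/w$. When they are nonreal, $|1+g|^2=s^2/(w-1)$. Stieltjes inversion of (15) now gives $\mu_t$, $s\eta\,\mu_t$ and $p\,\mu_t$ on $s>0$.

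At $x=0$ the roots are $-1$, $-p(0)$ and $-w(0)$. The value $-1$ would give $G$ a negative residue, so $g(0)=-p(0)$. Only the third transform has a pole there, with residue $(1-c)p(0)/c$. This proves (3).

**The posterior mean.** The function $\mathcal L(A)=\log\mathbb E_V\exp(\frac Nt\operatorname{tr}V^\top A)$ is convex and orthogonally invariant on both sides. Therefore $\mathbb E[V\mid A_t]=\frac tN\nabla\mathcal L(A_t)$ has the singular vectors of $A_t$. Its coefficients, ordered like the singular values, satisfy
$$1\ge\xi_1\ge\dots\ge\xi_D\ge0. \tag{16}$$
Split $[0,\infty)$ into intervals of $\mu_t$-mass $1/j$. By (3) and conditional expectation, the averages of $\xi_i$ and $\eta(s_i)$ on each interval agree asymptotically. Both sequences are monotone and lie in $[0,1]$, so their mean absolute difference is at most $2/j+o_P(1)$. Let $j\to\infty$. In particular, the normalized minimum mean squared error tends to $1-\int\eta^2d\mu=t\,d(t)$.

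**Monotonicity.** The root relations give, on the support of $\mu_t$,
$$\frac{s-\eta(s)}t=\frac{1-c}s+2cs\operatorname{Re}G(s^2).$$
Square this identity and integrate, using $\int(s-\eta)^2d\mu=t(1-d)$. The cross term vanishes by antisymmetry. For the last term, apply the Hilbert-transform identity $\int f(s)\big(\mathrm{p.v.}\!\int\frac{f(y)\,dy}{s-y}\big)^2ds=\frac{\pi^2}3\int f^3$ to the symmetrized density. We obtain
$$1-d(t)=(1-c)^2\int y^{-2}f_r(y)\,dy+\frac{\pi^2c^2}3\int f_r(y)^3dy, \tag{17}$$
where $r=t^{-1/2}$ and $f_r$ is the limiting singular value density of $rV+W$.

Differentiating even moments in $r$ and using (3) shows that $f_r$ solves the continuity equation with velocity $\eta_t(y/r)$. This field is smooth, positive and increasing on $y>0$. Its flow transports $f_r$, moves points to the right and expands distances. Both terms of (17) thus decrease in $r$, the first strictly. Hence $d$ is strictly decreasing.

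Finally, $d(t)\le1/t$ and $d(t)=\int[c/w+(1-c)/(w-1)]\,d\mu_t$. This is continuous in $(c,t)$. As $t\downarrow0$, we have $w\to2$ on the support, so $d(t)\to1-c/2$. $\square$

### A.2. Reusing the Mask

Let $V$ be Haar, and let $U$ be an independent Haar $D\times k$ frame with $k=\lfloor\epsilon D\rfloor$ and $0\le\epsilon<1$. Take independent copies $G_1,G_2$ of $W$. We realize $V=G_1(G_1^\top G_1)^{-1/2}$, and $UU^\top$ as the top-$k$ spectral projection of $G_2^\top G_2$. Put
$$G_3=Z_x/\sqrt N,\qquad\Xi=S_x/\rho_x-\mathbf 1\mathbf 1^\top,\qquad(H,H')=\lim D^{-1}\mathbb E\operatorname{tr}H^\top H' .$$
Approximation refers to the seminorm $\|H\|_2=\limsup(D^{-1}\mathbb E\|H\|_F^2)^{1/2}$.

**Blocks and words.** A *block* is a path of odd length whose vertices alternate between row and column type. Each edge carries one of $G_1,G_2,G_3$, times a function of the mask at that entry. Vertices at odd distance at least three may be joined by a chord carrying $\Xi$. If the path has more than one edge, its endpoints must be joined by a chord.

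A *word* is a concatenation of blocks with alternating orientations. Its matrix $M_{\mathfrak w}$ has as $(i,j)$ entry the sum of the products of weights over all injective labelings with endpoints $i,j$. The empty word gives the identity.

**Lemma A.1** (Pairing Rule). *The normalized trace of a product of word matrices converges in $L^2$. Its limit is the sum over noncrossing pairings of the blocks with no pair inside one word. Each pairing has the weight it would have for jointly Gaussian matrices with i.i.d. entries and covariances $(M_{\mathfrak a},M_{\mathfrak b})/N$.*

*Proof.* The paths form a closed walk, and each step has size $N^{-1/2}$. An entry traversed once gives zero expectation. As in Wigner's theorem, only walks that traverse each edge of a tree exactly twice survive.

In such a walk each block is a geodesic, so a chord is not an edge of the tree. Its centered weight must be repeated by another chord, which spans the reverse traversal of the same geodesic. Applied to the outer chord, this shows that the reverse traversal of a block with several edges lies in a single other block. The same holds for that block, so the two are reversals of each other. One-edge blocks then pair among themselves.

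The pairing is noncrossing. Distinct pairs use disjoint entries, so the expectation factorizes, and summing over the interior labels of a pair gives its covariance. A walk in a tree is self-avoiding exactly when it repeats no edge, so injectivity forbids exactly the pairs inside a word. For a product of two traces, only two disjoint trees survive. Hence the variance vanishes. $\square$

In particular, blocks have the joint limiting moments of Gaussian matrices. A block placed before a word $\mathfrak b\mathfrak w$ can pair within that word only with its first block $\mathfrak b$. Hence, up to an error of seminorm zero and with the appropriate orientations,
$$M_{\mathfrak a}M_{\mathfrak b\mathfrak w}=M_{\mathfrak a\mathfrak b\mathfrak w}+c_0\,(M_{\mathfrak a},M_{\mathfrak b})\,M_{\mathfrak w}, \tag{18}$$
where $c_0\in\{1,c\}$ depends on the type of the middle vertex.

Call $H$ a *noise of variance $t>0$* if it can be approximated arbitrarily well by linear combinations $H'$ of blocks with $(H',H')=t$ and $(H',G_1)=(H',G_2)=0$. Call a map $f(H)$ *admissible* if it is a linear combination of terms $\varphi(\Phi)$. Here $\varphi$ is odd and Lipschitz, and $\Phi$ is an $N\times D$ polynomial in $V,UU^\top,H$ and their transposes, of degree at most one in $H$.

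**Lemma A.2** (One Step). *Let $H$ be a noise of variance $t$. Then $V+H$ is $t$-typical. Suppose $f$ is admissible, $(f(\sqrt tW),W)=0$ and $\|f(\sqrt tW)\|_2^2=\sigma>0$. Then:*

*(i) $\|f(H)\|_2^2=\sigma$, and $f(H)$ is approximable by matrices whose $(i,j)$ entry is independent of $((S_x)_{ij},(G_3)_{ij})$.*

*(ii) $\Xi\odot f(H)+\sqrt\delta\,\rho_x^{-1}S_x\odot G_3$ is a noise of variance $(m_x\sigma+\delta)/\rho_x$.*

*Proof.* Lipschitz spectral maps are Lipschitz in Frobenius norm, so we may replace $H$ by $H'$. By Lemma A.1, $(G_1,G_2,H')$ has the limiting moments of $(G_1,G_2,\sqrt tW)$.

The Marchenko–Pastur law is compactly supported and has no atoms. Thus $V$ and $UU^\top$ are approximable by polynomials in $G_1,G_2$ in every normalized Schatten norm of finite order. Approximating $\varphi$ next by odd polynomials, we approximate $f(H')$ by a polynomial in $G_1,G_2,H'$. The errors depend only on the limiting moments. This gives the norm in (i), and the same argument gives (3).

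By (18), extended multilinearly, the polynomial equals $a_1G_1+a_2G_2+a_3H'$ plus words of at least three blocks. Those words are orthogonal to every block. The hypothesis $(f(\sqrt tW),W)=0$ therefore makes $a_3$ arbitrarily small, and we drop that term.

In a word of at least three blocks, no edge or chord joins the endpoints. Injectivity then gives the independence in (i). Multiplication by $\Xi$ turns every remaining term into a block orthogonal to $G_1,G_2$. The variance in (ii) follows from (i) and $\mathbb E\Xi_{ij}^2=m_x/\rho_x$. $\square$

**The iteration.** For $H^\ell=A^\ell-V$, equation (5) reads
$$H^{\ell+1}=\Xi\odot(V-F^\ell)+\sqrt\delta\,\rho_x^{-1}S_x\odot G_3,\qquad
V-F^\ell=\frac{V-\eta(V+H^\ell)+d\,H^\ell}{1-d}.$$
For $H=\sqrt tW$, the error $V-\eta(V+H)$ has squared norm $td$. By orthogonality of the posterior mean, its inner product with $H$ is $-td$. Lemma A.2 thus applies with $\sigma(t)=td/(1-d)$. Induction, starting from $f=V$, proves that $A^\ell$ is $t_\ell$-typical.

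The limiting Fisher information per entry of $\sqrt NA_t$ is $J(t)=(1-d)/t$. By Stam's inequality, $\sigma(t)=1/J(t)-t$ is nondecreasing. Since $\eta$ is not linear, Cauchy–Schwarz gives $\int\eta^2d\mu>1/(1+t)$, which means $\sigma(t)<1$. Hence $t_1>t_2\ge t_3\ge\cdots$.

The inequality $t_{\ell+1}\le t_\ell$ is equivalent to $(1-\delta/t_\ell)(1-d(t_\ell))\ge m_x$, so $t_\ell\ge t_*$. A positive limit must solve (4). Thus $t_\ell\downarrow t_*$, which proves Lemma 3.2 for Haar designs.

**Side information.** Suppose that $U$ and $B=VU$ are revealed. The rest of $V$ is a Haar frame of size $(N-k)\times(D-k)$. Apply Lemma 3.1 with $c'=c(1-\epsilon)/(1-c\epsilon)$ and $t'=(1-c\epsilon)t$. The posterior mean is asymptotically
$$BU^\top+\eta_{c',t'}\big((I-BB^\top)A_t(I-UU^\top)\big).$$
Its error is $t\,d_\epsilon(t)$, where $d_\epsilon(t)=(1-\epsilon)(1-c\epsilon)\,d_{c'}(t')\le d(t)$. This denoiser is admissible and $d_\epsilon$ is strictly decreasing. The preceding argument therefore holds with $d_\epsilon$ in place of $d$. We write $t_{\epsilon,\delta}$ for the corresponding solution of (4).

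### A.3. Incoherent Designs

First run (5) with odd polynomials in place of the maps $A^\ell\mapsto F^\ell$, giving iterates $\tilde A^\ell$. We claim that under (1) the joint moments of $(V,\tilde A^\ell)$ converge in $L^2$, to limits that do not depend on the design.

Expand a normalized trace and average over $S_x$ and $G_3$. Inclusion–exclusion over coinciding labels gives a fixed linear combination of products of sums
$$N^{-1}\sum_{\text{labels}}\ \prod_{\text{edges }e}V_e$$
over connected multigraphs with even degrees, possibly with extra factors $N^{-1}$. Indeed, each Wick pair of $G_3$ supplies $N^{-1}$ and creates at most one new component. Every term of the variance links the two traces and so has an extra factor $N^{-1}$.

Allow also the edge weight $P^\circ=VV^\top-(D/N)I$. Summing out a vertex of degree two multiplies two of $V,V^\top,P^\circ$. The product is a combination of these matrices and the identity, and we contract identity edges. The reduction ends in one of two ways:

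- A single vertex with at most one loop remains, and the value is $1$, $D/N$ or $0$.
- All degrees are at least four. There are then at least twice as many edges as vertices, and (1) bounds the value by $N^{-1+o(1)}$.

This proves the claim.

Now choose the polynomials inductively in the Haar model. Suppose $\tilde A^\ell-V$ is a noise of variance $\tilde t$ close to $t_\ell$. Approximate the map in (5) uniformly near $\operatorname{supp}\mu_{\tilde t}$, and adjust the linear coefficient slightly to restore the orthogonality required in Lemma A.2. All moments are bounded, so the polynomial can be replaced by a Lipschitz function that agrees with it near the support. Lemma A.2 continues the induction.

By the claim, $\tilde A^\ell$ has the same compactly supported limits for incoherent designs. The maps in (5) are Lipschitz, so $\|A^\ell-\tilde A^\ell\|_2$ can be made arbitrarily small. This completes the proof of Lemma 3.2. $\square$

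### A.4. Entropy of the Observed Entries

From now on the design is Haar. Let $X^\delta$ be the vector of observed design entries at recording noise $\delta$, and let $\mathsf h$ denote differential entropy.

**Lemma A.3.** *For $\delta>0$ and $t=t_{\epsilon,\delta}$,*
$$I(U,B;X^\delta\mid S_x)\le I(U,B;A_t)+o(N^2).$$

*Proof.* The I-MMSE identity gives
$$\frac{I(V;A_t\mid U,B)}{ND}\to\mathcal I_\epsilon(t):=\frac12\int_t^\infty d_\epsilon(s)\,\frac{ds}s .$$
Let $\Phi_N(\rho)=\mathsf h(X^\delta\mid S_x,U,B)/(ND)$ at retention probability $\rho=1-m$. We show that it converges to
$$\Phi_\epsilon(\rho)=\min_{t>\delta}\Big\{\mathcal I_\epsilon(t)+\tfrac12\log(2\pi et)-\tfrac m2\log\big(2\pi e(t-\delta)\big)\Big\}+\tfrac12(\rho\log\rho+m\log m).$$
The minimizer solves (4) with $d_\epsilon$, or equivalently $\rho(t-\delta)=m(\sigma+\delta)$. It follows that
$$\Phi_\epsilon'(\rho)=\tfrac12\log\big(2\pi e(\sigma+\delta)\big),\qquad\Phi_\epsilon(0+)=0,\qquad\Phi_\epsilon(1-)=\mathcal I_\epsilon(\delta)+\tfrac12\log(2\pi e\delta).$$
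So $\Phi_N\to\Phi_\epsilon$ at both endpoints.

The derivative $\Phi_N'(\rho)$ is the average entropy of an unobserved noisy entry, given the observed entries and $(U,B)$. It lies between $\frac12\log(2\pi e\delta)$ and $\frac12\log(2\pi e(1+\delta))$. By Lemma A.2(i), $\sqrt NF^\ell$ predicts these entries with mean squared error tending to $\sigma_\ell+\delta$. The Gaussian entropy bound, followed by $\ell\to\infty$, gives $\limsup\Phi_N'\le\Phi_\epsilon'$. Integrating over $[0,\rho]$ and over $[\rho,1]$ gives matching bounds, so $\Phi_N(\rho)\to\Phi_\epsilon(\rho)$.

The information in the lemma is therefore $ND(\Phi_0-\Phi_\epsilon)(\rho_x)+o(N^2)$. Evaluating both objectives at $t_{\epsilon,\delta}$ bounds the difference by $\mathcal I_0(t)-\mathcal I_\epsilon(t)$. This is the limit of $I(U,B;A_t)/(ND)$. $\square$

### A.5. Exactly Recorded Entries

Assume $m_x>c/2$. Let $\Omega$ be the observed set and $P_\Omega$ its coordinate projection. The normal space to $\{V^\top V=I\}$ is $\{VK:K=K^\top\}$, with projection $\Pi H=\frac12V(V^\top H+H^\top V)$. Let $\kappa(V,\Omega)$ be the least singular value of $P_{\Omega^c}$ on this space. It is $1$-Lipschitz in $V$.

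**Lemma A.4.** *For some constant $\kappa_0>0$, $\mathbb P(\kappa\ge\kappa_0)\to1$.*

*Proof.* Write $\Omega^c=\Omega_1\cup\Omega_2$ with independent Bernoulli sets of rates $m_1>c/2$ and $m_2>0$.

*Most directions.* Let $\Xi$ be the centered mask of $\Omega_1$, acting entrywise, and put $\mathcal O=\Pi-c/2$. The map $\mathcal O$ is admissible and $(\mathcal OW,W)=0$. Apply Lemma A.2 repeatedly with $\delta=0$, starting from $H=G_3$. Part (i) gives, for every $j\ge1$,
$$\lim\,(ND)^{-1}\mathbb E\operatorname{Tr}(\Xi\mathcal O)^j=\big(G_3,(\Xi\mathcal O)^jG_3\big)=0 .$$
Thus $\Pi$ and $P_{\Omega_1}$ are asymptotically free. For free projections of traces $c/2<m_1$, the compression of the second to the range of the first has spectrum bounded away from zero (Wachter, 1980). So there are a constant $\kappa_1>0$ and a subspace $\mathcal K$ of the normal space, of dimension $o_P(N^2)$, with
$$\|P_{\Omega_1}H\|_F\ge\kappa_1\operatorname{dist}(H,\mathcal K)\quad\text{for all normal }H .$$
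It remains to bound $P_{\Omega^c}$ below on $\mathcal K$. It suffices to do so on a fine net of its unit sphere, of size $e^{o_P(N^2)}$ and independent of $\Omega_2$. Fix a small $\zeta>0$.

*Spread directions.* Suppose $H$ has at least $\zeta^2ND$ entries of modulus above $\zeta/\sqrt{ND}$. Then $\|P_{\Omega_2}H\|_F^2\ge m_2\zeta^4/2$, except with probability exponentially small in $N^2$. A union bound covers all such net points.

*Sparse directions.* A submatrix of a Haar frame whose rows outnumber its columns by a fixed fraction of $N$ has least singular value bounded below, except with probability exponentially small in $N$. This follows by writing its columns as $G(G^\top G)^{-1/2}$ with $G$ Gaussian. Union bounds give a constant $\kappa_2>0$, independent of small $\zeta$, such that with high probability:

1. Deleting any $\zeta N$ coordinates of any $Vy$ leaves norm at least $\kappa_2\|y\|$.
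2. For every column and every $\zeta D$-sparse $y$, the restriction of $Vy$ to the missing rows of that column has norm at least $\kappa_2\|y\|$.

A net point $H=VK$ that is not spread lies within $\zeta$ of a matrix with at most $\zeta^2ND$ nonzero entries. The set $\mathcal J$ of columns containing more than $\zeta N$ of them has size at most $\zeta D$. By (1.), the columns of $K$ outside $\mathcal J$ have total norm at most $\zeta/\kappa_2$. By symmetry, so do its rows outside $\mathcal J$. Deleting those rows and applying (2.) gives
$$\|P_{\Omega^c}H\|_F\ge\kappa_2-\zeta-\zeta/\kappa_2\ge\kappa_2/2.\qquad\square$$

For $\epsilon>0$, let $\Lambda_1,\Lambda_2$ be the square roots of independent $k\times k$ Wishart matrices with $D$ and $N$ degrees of freedom. With $Z''$ standard Gaussian, define
$$\mathcal Z=\big(U\Lambda_1,\ \sqrt{1-\epsilon}\,B\Lambda_2+\sqrt\epsilon\,Z''\big).$$
Since $U$ and $B$ are independent Haar frames, $\mathcal Z$ has i.i.d. standard Gaussian entries. Also
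$$\mathbb E\|\mathcal Z-(\sqrt DU,\sqrt NB)\|_F^2=O(\epsilon kN). \tag{19}$$

**Lemma A.5.** $I(\mathcal Z;X^0\mid S_x)\le I(\mathcal Z;X^\delta\mid S_x)+C_\epsilon\delta N^2+o(N^2)$.

*Proof.* The difference is at most $I(\mathcal Z^+;X^0\mid X^\delta,S_x)$, where $\mathcal Z^+=(\mathcal Z,U,\Lambda_1,\Lambda_2)$. Take a Lipschitz cutoff $\psi$ that equals $0$ below $\kappa_0/2$ and $1$ above $\kappa_0$. Draw a bit $\chi$ with success probability $\psi(\kappa)^2$. Conditioning on $\chi$ costs at most $\log2$. The event $\chi=0$ has probability $o(1)$, and on it the Gaussian capacity bound limits the information to $O_\epsilon(N^2)$.

Condition on $\chi=1$ and on $\Omega$. The information equals
$$\mathsf h(X^0)-\mathsf h(X^\delta)+\mathsf h(X^\delta\mid\mathcal Z^+)-\mathsf h(X^0\mid\mathcal Z^+).$$
The first difference is nonpositive. By de Bruijn's identity, the second is at most $\delta/2$ times the Fisher information of $X^0$ given $\mathcal Z^+$. It suffices to show that this Fisher information is $O_\epsilon(N^2)$ on average.

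The conditional density $\pi$ of $V$ is proportional to $\psi(\kappa)^2$ times a Gaussian likelihood. Differentiating gives $\mathbb E\|\nabla\log\pi\|^2=O_\epsilon(N^3)$. On the support of $\pi$, the operator $P_\Omega(I-\Pi)P_\Omega$ is at least $\kappa_0^2/4$ on $\mathbb R^\Omega$. Set
$$\mathcal R=(I-\Pi)\,[P_\Omega(I-\Pi)P_\Omega]^{-1}.$$
Its columns are tangent vector fields that lift the coordinate derivatives of $P_\Omega V$. By the divergence theorem, $P_\Omega V$ has a density whose score is the conditional expectation of $\operatorname{div}\mathcal R+\mathcal R^\top\nabla\log\pi$.

We have $\|\mathcal R\|\le C$ and $\|\partial_H\mathcal R\|\le C\|H\|$ in operator norm. For a standard Gaussian tangent vector $H$,
$$\|\operatorname{div}\mathcal R\|=\|\mathbb E(\partial_H\mathcal R)^\top H\|\le C\,\mathbb E\|H\|\|H\|_F=O(N^{3/2}).$$
The Fisher information of $P_\Omega V$ is thus $O_\epsilon(N^3)$. Passing to $X^0=\sqrt NP_\Omega V$ divides it by $N$. $\square$

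### A.6. One Direction in the Gaussian Channel

Let $\gamma_0$ be the standard Gaussian law on $\mathbb R^{D+N}$. The Schur complement of $I_D$ in $\Sigma$ is $(t/w)[A]$, and $\operatorname{tr}\Sigma=D+N+o_P(N)$. For bounded $t$-typical $A$ with $t>0$, this gives
$$\lim\tfrac1N\mathrm{KL}(\gamma_A\|\gamma_0)=-\lim\tfrac1{2N}\log\det\Sigma=\iota(c,t):=\tfrac12\langle\log(w/t)\rangle. \tag{20}$$
The function $\iota$ is continuous.

**Lemma A.6.** *Along any sequence with $D/N\to c\in(0,1)$ and noise variance tending to $t>0$,*
$$\limsup N^{-1}I(u_0,Vu_0;A_t)\le\iota(c,t).$$

*Proof.* Write $A=A_t$. The prior $\pi_0$ of $(u,y)=(u_0,Vu_0)$ is a product of uniform measures. Given $(u,y)$, the matrix $V-yu^\top$ is a Haar frame from $u^\perp$ to $y^\perp$. The log posterior density relative to $\pi_0$ is therefore
$$\ell(u,y)=\tfrac Nt\,y^\top Au+\mathcal L(A')+\text{const},\qquad A'=(I-yy^\top)A(I-uu^\top),$$
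with $\mathcal L$ as in A.1 for the smaller frame. Since $A-A'$ has rank at most two, $|\ell|=O(N\|A\|)$. We may thus discard events of vanishing probability and assume $\|A\|\le C$.

Let $\mathcal T$ be the set of pairs for which the forms
$$u^\top(A^\top A)^ju,\qquad y^\top(AA^\top)^jy,\qquad y^\top A(A^\top A)^ju\qquad(0\le j\le j_0)$$
lie within $1/j_0$ of their limits in (9). Both the posterior and $\gamma_A$, after normalizing its two components, give $\mathcal T$ probability tending to one.

We claim that $\ell$ oscillates on $\mathcal T$ by at most $\zeta N$, where $\zeta\to0$ as $j_0\to\infty$. Take two points of $\mathcal T$, let $(s_i)$ and $(s_i')$ be the singular values of their matrices $A'$, and put
$$n(s)=\#\{s_i>s\}-\#\{s_i'>s\}.$$
Interlacing gives $|n|\le2$. For fixed $j$, the difference $\operatorname{tr}(A'^\top A')^j-\operatorname{tr}(A^\top A)^j$ is a fixed polynomial in the forms above. Hence $\int s^{2j-1}n(s)\,ds\to0$ uniformly as $j_0\to\infty$. Odd polynomials are dense in $L^1[0,C]$, and the indicators of intervals form a compact subset of it. So $\sup_x|\int_x^\infty n|\to0$.

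Since $\sum_{i\le r}s_i=\min_{x\ge0}[rx+\sum_i(s_i-x)_+]$, the partial sums of the two sequences are uniformly close. Integrate $\nabla\mathcal L$ along the segment between them. Summation by parts and (16) bound the change of $\mathcal L$ by $\frac Nt\max_r|\sum_{i\le r}(s_i-s_i')|$. This proves the claim.

As $\int e^\ell d\pi_0=1$, we get $\ell\le-\log\pi_0(\mathcal T)+\zeta N$ on $\mathcal T$. By (12) and (20), $-\log\pi_0(\mathcal T)\le N\iota+o_P(N)$. Take expectations and let $j_0\to\infty$. $\square$

### A.7. Proof of Lemma 3.3

Reveal the columns of $(U,B)$ one at a time. After $j$ columns, the remaining problem is that of Lemma A.6, with dimensions $(N-j,D-j)$ and variance $t(1-j/N)$. That lemma holds along arbitrary convergent sequences, hence uniformly in $j\le k$. The chain rule gives
$$\limsup\frac{I(U,B;A_t)}{kN}\le\iota(c,t)+o_\epsilon(1),$$
locally uniformly in $t>0$, where $o_\epsilon(1)\to0$ as $\epsilon\downarrow0$.

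If $\delta>0$, apply data processing and Lemma A.3. If $\delta=0$, first apply Lemma A.5 with an auxiliary noise level, and let that level tend to zero after $N\to\infty$. In both cases the relevant solution of (4) tends to $t_*$ as $\epsilon\downarrow0$, by strict monotonicity. We obtain
$$\limsup\frac{I(\mathcal Z;X\mid S_x)}{kN}\le\iota(c,t_*)+o_\epsilon(1). \tag{21}$$

Since $\mathcal Z\sim\gamma_0^{\otimes k}$ is independent of $S_x$,
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\mathcal Z\mid X,S_x)\,\|\,\gamma_A^{\otimes k}\big)
=I(\mathcal Z;X\mid S_x)-\mathbb E\log\frac{d\gamma_A^{\otimes k}}{d\gamma_0^{\otimes k}}(\mathcal Z). \tag{22}$$
For one column $z$, the log density ratio is $-\frac12\log\det\Sigma+\frac12z^\top(I-\Sigma^{-1})z$. The blocks of $\Sigma^{-1}$ are bounded spectral functions of $A$. By (9), the normalized quadratic term at a column of $(\sqrt DU,\sqrt NB)$ has the same limit as under $\gamma_A$, namely zero. By (19) and (20), the last expectation in (22) is therefore $kN[\iota(c,t_*)+O(\sqrt\epsilon)+o(1)]$.

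With (21), the divergence in (22) is at most $kN[o_\epsilon(1)+o(1)]$. Talagrand's (1996) inequality states that $\mathcal W_2^2\le2\|\Sigma\|\,\mathrm{KL}$ relative to $\gamma_A^{\otimes k}$. Together with (19), it gives
$$\mathbb E\,\mathcal W_2^2\big(\operatorname{Law}((\sqrt DU,\sqrt NB)\mid X,S_x),\ \gamma_A^{\otimes k}\big)\le kN[o_\epsilon(1)+o(1)].$$
Each of the $k$ columns has the conditional law of $(\sqrt Du_0,b)$. The left side is thus at least $k$ times the quantity in Lemma 3.3. Let $N\to\infty$ and then $\epsilon\downarrow0$. $\square$
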